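\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{remark}{\sc Remark}[section]

\title{The exact range of empirical likelihood screening for multi-response linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Hu and Lin proposed to screen the predictors of a linear model with $q$ responses by a multivariate empirical likelihood ratio. For $q=O(n^r)$ and marginal signals of size $n^{-\kappa}$, their sure screening theorem requires $r<1/2-\kappa$, and their model size bound is informative only for $r<1/7$. This paper determines, apart from boundary cases, the exact set of exponents for which the ranking separates the active from the inactive predictors. For example, suppose that the second moment matrices are well conditioned, that the number of predictors is polynomial in $n$, and that the inactive ones are uncorrelated with the responses. Then the true model is recovered whenever $r<\min\{2-4\kappa,(4-2\kappa)/5\}$. The main tool is a Bernstein-type inequality for the empirical likelihood ratio around $q$. It holds for every $r<1$ under coordinatewise tail conditions. We also sharpen both of the earlier probability bounds, and show that each earlier statement needs a correction.
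\end{abstract}

\section{Introduction}

When predictors far outnumber observations, it is common to begin by ranking them according to a marginal utility and discarding the low-ranked ones. This is the sure independence screening of Fan and Lv \cite{FL}. Utilities for a vector response have been based on distance correlation \cite{LZZ} and on rank canonical correlation \cite{HZZ}, among others. Joint screening of responses and predictors is considered in \cite{PYC}.

Empirical likelihood (EL, \cite{Owen}) gives a utility that studentizes itself, which is useful under heteroscedasticity. Chang, Tang and Wu \cite{CTW} developed EL screening for one response. Lu, Hu and Lin \cite{LHL} extended it to $q$ responses under the name MELSIS. Their Theorems 4.1 and 4.2 concern sure screening and model size when $q$ grows as a small power of $n$.

The difficulty for larger $q$ is the behaviour of the EL ratio in growing dimension. Its null distribution was shown to be asymptotically normal for $q=o(n^{1/3})$ in \cite{HMV} and for $q$ nearly $n^{1/2}$ in \cite{CPQ}. Shen and Xu \cite{SX} recently reached $q=o\{(n/\log n)^{2/3}\}$ for data that are sub-Gaussian in every direction. These limit theorems are not enough for screening, which needs exponentially small error probabilities under both the null and the alternative. Exponential bounds are available for a modified criterion, the quasi-empirical likelihood \cite{BGH}.

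This paper makes three contributions. The first is a pair of exponential inequalities for the ordinary EL ratio, centred at $q$. They require no directional moment assumption and allow $q=n^r$ for every $r<1$. The second is a sure screening theorem and a model size theorem for MELSIS, with larger ranges of $q$ and smaller error probabilities than in \cite{LHL}. The third is a converse. Beyond the boundary of the region covered by these theorems, there is a linear model with bounded variables in which MELSIS ranks an inactive predictor above an active one. No choice of threshold can therefore enlarge the region.

Section 2 recalls the method. Section 3 states the results and compares them with those of \cite{LHL}. The proofs are in the Appendix.

\section{Screening method by empirical likelihood}

\subsection{The ranking index}

We observe $n$ independent copies $(\X_i,\y_i)$ of $(\X,\y)$, where
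\[
\y=\mathbf B\X+\varepsilon,\qquad \E(\varepsilon\mid\X)=0 .
\]
Here $\y=(Y_1,\ldots,Y_q)^\top$, and $\X=(X_1,\ldots,X_p)^\top$ has standardized coordinates. The distribution may depend on $n$, and the error may be heteroscedastic. Let $\A$ index the nonzero columns of $\mathbf B$, and put $s=|\A|$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
\[
\mu_j=\E(X_j\y),\qquad \Omega_j=\E(X_j^2\y\y^\top).
\]

The EL ratio at zero of $u_1,\ldots,u_n\in\mathbb R^q$ is
\begin{align}
l&=-2\log\sup\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iu_i=0\Big\}\notag\\
&=2\sup_{\lambda}\sum_i\log(1+\lambda^\top u_i)\in[0,\infty].\label{dual}
\end{align}
Throughout, $\lambda$ ranges over the vectors with $1+\lambda^\top u_i>0$ for all $i$. The second line is the usual dual form \cite{Owen}. The ratio is unchanged by a nonsingular linear transformation of the $u_i$. MELSIS computes the ratio $l_j$ from $u_i=X_{ij}\y_i$ and, for a threshold $h$, keeps
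\[
\hA(h)=\{1\le j\le p:\ l_j\ge h\}.
\]

\subsection{Motivation for a centred threshold}

For an inactive predictor, $l_j$ is typically close to $q$, with fluctuations of much smaller order than $q$. A threshold of the form $n^t$ must exceed $q$ to remove such predictors. It then misses signals that add less than $q$ to the ratio. We therefore also study the threshold $q+n^t$. The ranking is the same as in \cite{LHL}.

\section{Theoretical properties}

\subsection{Sure screening and model size}

Let $q\le c_0n^r$ with $r\ge0$. We use the following conditions, whose constants are positive and do not depend on $n$.
\begin{itemize}
\item[(C1)] $|\mu_j|\ge c_1n^{-\kappa}$ for $j\in\A$, where $0\le\kappa<1/2$.
\item[(C2)] $\PP(|X_j|>w)\le K_1e^{-K_2w^{\gamma_1}}$ and $\PP(|Y_k|>w)\le K_1e^{-K_2w^{\gamma_2}}$ for all $j,k$ and $w>0$.
\item[(C3)] $\lambda_{\max}(\Omega_j)\le c_2n^{\rho}$ for $j\in\A$, where $0\le\rho\le r$.
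\item[(C4)] $\lambda_{\min}(\Omega_j)\ge c_3$ for all $j$.
\item[(C5)] $|\mu_j|\le c_4n^{-\eta}$ for $j\notin\A$, where $\eta>\kappa$.
\end{itemize}
Conditions (C1), (C2) and (C5) are those of \cite{LHL}. Condition (C3) is no restriction, since (C2) implies it with $\rho=r$. Condition (C4) replaces their lower bound on the diagonal of $\Omega_j$, which is not sufficient; see Section \ref{compare}. Put
\[
\gamma=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad
t_+=\min\Big\{1-2\kappa-\rho,\ 1-\kappa-\frac r2\Big\}.
\]

The first result concerns a single EL ratio.

\begin{lemma}\label{key}
Let $u,u_1,\ldots,u_n$ be i.i.d.\ in $\mathbb R^q$, with $n\ge8$ and $\E uu^\top=I$. Let $D\ge q$ satisfy
\begin{equation}\label{radius}
\E\big(|u|^21\{|u|^2>D\}\big)\le n^{-2}.
\end{equation}
Put $\nu=n|\E u|^2$ and $\Err(x)=\sqrt{qx}+x+D^2/n$. For each integer $K\ge2$ there are $c,C>0$, depending only on $K$, such that the following hold for $x\ge\log n$.
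\begin{itemize}
\item[(i)] If $D(x+\nu)\le cn^{1-1/K}$, then
\[
\PP\{l>q+C\nu+C\Err(x)\}\le Ce^{-x}.
\]
\item[(ii)] Let $z=\theta^\top u$ for a fixed $\theta$, with $\delta=\E z>0$, and let $M\ge\E z^2/\delta$. If $Dx\le cn$, then
\[
\PP\{l<q+cn\delta/M-C\Err(x)\}\le Ce^{-x}+n\PP(z<-M).
\]
\end{itemize}
\end{lemma}

Under (C2) and (C4), $D$ may be taken of order $q(\log n)^{2/\gamma}$. The coefficient of $q$ is exactly one in both inequalities. This is what permits the detection of signals that contribute much less than $q$.

\begin{theorem}\label{sure}
Assume (C1)--(C3), and let $t,\zeta>0$.
\begin{itemize}
\item[(i)] If $t<t_+$ and $\zeta<\min\{t_+,\gamma(1-\kappa-r/2-t)\}$, then for all large $n$,
\[
\PP\{\A\subset\hA(n^t)\}\ge1-s\exp(-n^\zeta).
\]
\item[(ii)] Assume also (C4). If $\zeta<1-r$ and
\[
\max\Big\{t,\ \frac{r+\zeta}2,\ \zeta,\ 2r-1\Big\}<\min\Big\{t_+,\ 1-\kappa-\frac r2-\frac\zeta\gamma\Big\},
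\]
then for all large $n$,
\[
\PP\{\A\subset\hA(q+n^t)\}\ge1-s\exp(-n^\zeta).
\]
\end{itemize}
\end{theorem}

The centred threshold also removes the inactive predictors.

\begin{theorem}\label{size}
Assume (C2), (C4) and (C5). Suppose that $r<2\eta$, $t>\max\{1-2\eta,2r-1\}$ and $0<\zeta<\min\{t,2t-r,1-r\}$. Then for all large $n$,
\[
\PP\{|\hA(q+n^t)|>s\}\le\PP\{\hA(q+n^t)\not\subset\A\}\le p\exp(-n^\zeta).
\]
\end{theorem}

\subsection{The exact range of MELSIS}

The main result says that, for recovering $\A$, the last two theorems cover the largest possible region, apart from its boundary.

\begin{theorem}\label{main}
Fix $r,\xi\in(0,1)$, and $\kappa,\rho,\eta$ as above. Consider models satisfying (C1)--(C5) with $q=O(n^r)$, $\log p\le n^\xi$ and $s\le n$. Put
\[
t_-=\max\Big\{\frac{r+\xi}2,\ \xi,\ 1-2\eta,\ 2r-1\Big\}.
\]
\begin{itemize}
\item[(i)] Suppose that $r<\min\{1-\xi,2\eta\}$ and $t_-<t_+$. Then for every such sequence of models and every $t\in(t_-,t_+)$,
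\[
\PP\{\hA(q+n^t)=\A\}\to1.
\]
\item[(ii)] Suppose that $r>\min\{1-\xi,2\eta\}$ or $t_->t_+$. Then there is such a sequence of models, with $s=3$, $|X_j|\le\sqrt2$ and $|Y_k|\le1$, for which
\[
\PP\Big\{\max_{j\notin\A}l_j>\min_{j\in\A}l_j\Big\}\to1.
\]
In particular, no threshold recovers $\A$, even one chosen from the data.
\end{itemize}
\end{theorem}

The region does not depend on $\gamma_1$ or $\gamma_2$. We make no claim about its boundary.

The first two terms of $t_-$ correspond to the noise level $\sqrt{q\log p}+\log p$, which is familiar from Gaussian group selection \cite{BMNT}. The third is the marginal signal of the inactive predictors. The fourth comes from a bias of order $q^2/n$, the order suggested by the Bartlett correction \cite{DHR}. This bias varies between predictors, so a common threshold cannot remove it. The second term of $t_+$ arises because rare observations of length $\sqrt q$ restrict the multiplier in \eqref{dual}. Finally, if $r>\min\{1-\xi,2\eta\}$, an inactive predictor can have $l_j=\infty$.

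Letting $\xi\downarrow0$ with $\eta\ge1/2$ gives the following ranges, which apply when $p$ is polynomial in $n$.
\begin{center}
\begin{tabular}{ll}
\toprule
Result & Range of $r$\\
\midrule
Theorems 4.1 and 4.2 of \cite{LHL} & at most $r<\min\{1/2-\kappa,\,1/7\}$\\
Theorem \ref{main} with $\rho=r$ & $r<(2-4\kappa)/3$\\
Theorem \ref{main} with $\rho=0$ & $r<\min\{2-4\kappa,\,(4-2\kappa)/5\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}\label{direction}
Suppose that the tail bound for $Y_k$ in (C2) holds for $\theta^\top\y$, for every unit vector $\theta$. Gaussian responses with $\|\mathrm{cov}(\y)\|=O(1)$ are an example. Then Theorem \ref{main}(i) holds with $t_+=1-2\kappa$, and the range in the table becomes $r<\min\{2-4\kappa,1-\kappa\}$.
\end{remark}

\subsection{Comparison with the existing results}\label{compare}

Theorem 4.1 of \cite{LHL} assumes (C1), (C2) and $r+\kappa<1/2$, and uses the threshold $c_1^2n^{2\tau}$. Its error bound is $s\exp(-Cn^{\zeta_0})$ with
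\[
\zeta_0\le\min\{1-2\kappa-2r,\ \gamma(1/2-\kappa-\tau)\}.
\]
When $2\tau<1-2\kappa-r$, Theorem \ref{sure}(i) with $\rho=r$ needs no further assumption and gives every exponent below
\[
\min\{1-2\kappa-r,\ \gamma(1-\kappa-r/2-2\tau)\}.
\]
For $r>0$, both entries are strictly larger. Their theorem is also stated for $1-2\kappa-r<2\tau<1-2\kappa$, but it fails there. Indeed, in the model constructed in the Appendix with $\rho=r$, an active predictor has $l_1=O_p(n^{1-2\kappa-r})$ by \eqref{lone}.

Theorem 4.2 of \cite{LHL} requires $r<2\eta/7$ and $2\tau>1+r-2\eta$. In every case listed in their appendix, its exponent is at most $1-2\eta$. It is thus informative only for $\eta<1/2$, and then $r<1/7$. In that range, Theorem \ref{size} gives every exponent below $\min\{2\tau,1-r\}$, which exceeds $1-2\eta$. It also relaxes $r<2\eta/7$ to $r<2\eta$, which is sharp.

Their proof treats the smallest eigenvalue of $\mathrm{cov}(X_j\y)$ as a positive constant, and a condition such as (C4) cannot simply be omitted. To see this, let the $X_j$ and $\varepsilon_1$ be independent fair signs, and set $Y_1=X_1+\varepsilon_1$ and $Y_2=Y_1+V$. Here $V$ is independent of the rest, equals $\pm1$ with probability $1/(2n)$ each, and is zero otherwise. With probability tending to $1/e$, exactly one $V_i$ is nonzero. Then $l_j=\infty$ for every $j$, although the diagonal of $\Omega_j$ is bounded below.

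Like those two theorems, our results concern the unconditional and unadjusted EL ratio. The conditional procedure of \cite{LHL} is not studied here.

\appendix
\section{Proofs}

For a random scalar, vector or matrix $Z$, let $\|Z\|_m$ be the $L^m$ norm of its absolute value, Euclidean norm or operator norm, respectively. By Markov's inequality, that quantity exceeds $e\|Z\|_m$ with probability at most $e^{-m}$. The constants $c,C$ may change from line to line. We use three known inequalities, each for $m\ge2$ and with an absolute constant.

For independent centred random vectors $Z_i$, Proposition 3.1 of \cite{GLZ} gives
\begin{equation}\label{ros}
\Big\|\sum Z_i\Big\|_m\le C\Big\{\Big(\sum\E|Z_i|^2\Big)^{\frac12}+\sup_{|\theta|=1}\Big(m\sum\E(\theta^\top Z_i)^2\Big)^{\frac12}+m\Big(\sum\E|Z_i|^m\Big)^{\frac1m}\Big\}.
\end{equation}
For independent centred symmetric $q\times q$ matrices with $\|Z_i\|\le D$, and $m\ge\log q$, integrating the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} gives
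\begin{equation}\label{mat}
\Big\|\sum Z_i\Big\|_m\le C\Big\{\sqrt m\,\Big\|\sum\E Z_i^2\Big\|^{1/2}+mD\Big\}.
\end{equation}
Let $F$ be a function of independent variables, and let $F_k'$ be its value when the $k$th variable is replaced by an independent copy. With $\E'$ the expectation over the copies, Theorem 2 of \cite{BBLM} gives
\begin{equation}\label{es}
\|F-\E F\|_m\le C\sqrt m\,\|V^{1/2}\|_m,\qquad V=\sum_k\E'(F-F_k')^2.
\end{equation}

We first prove three lemmas for bounded vectors. In all three, $u,u_1,\ldots,u_n$ are i.i.d.\ and
\[
\E uu^\top=I_q,\quad |u|^2\le D,\quad D\ge1,\quad \mu=\E u,\quad\nu=n|\mu|^2,\quad m\ge\max(2,\log n).
\]
Thus $q\le D$, $|\mu|\le1$ and $n^{1/m}\le e$. For a set $B$ of indices, $\bar u_B$ and $S_B$ are the averages of $u_i$ and $u_iu_i^\top$ over $B$. We omit $B$ for the full sample. For a fixed vector $v$, put $N_m(v)=\|u^\top v\|_m\ge|v|$. For random $v$, $N_m(v)$ means this function evaluated at $v$.

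\begin{lemma}\label{block}
Let $|B|=n_0\ge Dm$ and $\epsilon=C_0\{D(m+\nu)/n_0\}^{1/2}$, where $C_0$ is a large absolute constant. Then
\[
\|I-S_B\|_m\le\epsilon,\qquad \|\bar u_B\|_m^2\le C(q+m+\nu)/n_0,\qquad \|N_m(\bar u_B)\|_m\le\epsilon .
\]
For fixed $v$, the vector $v'=(I-S_B)v$ satisfies
\[
\|v'\|_m\le C\big\{\sqrt{D/n_0}\,|v|+\sqrt{m/n_0}\,N_m(v)\big\},\qquad
\|N_m(v')\|_m\le\epsilon N_m(v).
\]
\end{lemma}

\begin{proof}
Note that $m\sqrt D/n_0\le\sqrt{m/n_0}$. The first bound follows from \eqref{mat}, since $\|uu^\top-I\|\le D$ and $\E(uu^\top-I)^2\preceq DI$. The second follows from \eqref{ros}. For fixed $w$ with $|w|^2\le D$, the scalar case of \eqref{ros} gives
\[
\|w^\top\bar u_B\|_m\le\sqrt D|\mu|+C\sqrt{Dm/n_0}.
\]
Integrating the $m$th power over $w$, distributed as $u$, gives the third bound.

Next, $Z=(I-uu^\top)v$ is centred, with $\E|Z|^2\le D|v|^2$ and $\|Z\|_m\le2\sqrt DN_m(v)$. For a unit vector $\theta$, Jensen's inequality under the probability measure $(\theta^\top u)^2d\PP$ yields
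\[
\E(\theta^\top Z)^2\le\E(\theta^\top u)^2(u^\top v)^2\le\big\{\E(\theta^\top u)^2|u^\top v|^m\big\}^{2/m}\le D^{2/m}N_m(v)^2\le e^2N_m(v)^2 .
\]
So \eqref{ros} gives the bound on $\|v'\|_m$. Its scalar case gives $\|w^\top v'\|_m\le C\sqrt{Dm/n_0}\,N_m(v)$, and we integrate over $w$ as before.
\end{proof}

The next lemma evaluates a smoothed version of \eqref{dual} at the multiplier $\bar u$.

\begin{lemma}\label{smooth}
Let $\psi$ be smooth and compactly supported, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)=-1$. Let the pairs $(u_i,g_i)$ be i.i.d.\ with $|g_i|\le1$, and put $F=\sum_i\psi(u_i^\top\bar u+g_i)$. If $3D(m+\nu)\le n$, then
\[
\|F-q/2-n\E g_1\|_m\le C_\psi\big(\sqrt{qm}+m+D^2/n+\nu+n\E g_1^2\big).
\]
\end{lemma}

\begin{proof}
Put $t_i=u_i^\top\bar u+g_i$ and $Q=D^2/n+\nu+n\E g_1^2$.

\emph{The mean.} Write $t_1=t^0+\omega$, where
\[
t^0=\frac{|u_1|^2}n+\frac{n-1}nu_1^\top\mu+g_1,\qquad \omega=\frac1n\sum_{k\ge2}u_1^\top(u_k-\mu).
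\]
Given $(u_1,g_1)$, the variable $\omega$ is a sum of independent centred terms bounded by $2D/n$, and its variance $\sigma_1^2$ is at most $D/n$. Its conditional third and fourth moments are therefore $O(D^2/n^2)$. Taylor's formula gives
\begin{align*}
\E\{\psi(t_1)\mid u_1,g_1\}&=\psi(t^0)+\tfrac12\psi''(t^0)\sigma_1^2+O(D^2/n^2)\\
&=t^0-\tfrac12\sigma_1^2+O\{(t^0)^2+D^2/n^2\}.
\end{align*}
We have $n\E t^0=q+(n-1)|\mu|^2+n\E g_1$ and $n\E(t^0)^2\le3Q$. Also $n\E\sigma_1^2=(1-1/n)(q-|\mu|^2)=q+O(1)$. Hence
\[
\E F=q/2+n\E g_1+O(1+Q).
\]

\emph{The fluctuation.} Put $\Lambda=1+\|S\|$ and $G=n^{-1}\sum_i\psi'(t_i)u_i$. Since $|\psi'(t)-1|\le C|t|$,
\[
n|G|^2\le2n|\bar u|^2+C\|S\|\sum_it_i^2\le C\Lambda^2\Big(n|\bar u|^2+\sum_ig_i^2\Big).
\]
Replace $(u_k,g_k)$ by $(u_k',g_k')$, and let $d=u_k'-u_k$. Then
\[
F_k'-F=\sum_i\{\psi(t_i+u_i^\top d/n)-\psi(t_i)\}+\psi\{u_k'^\top(\bar u+d/n)+g_k'\}-\psi(t_k+u_k^\top d/n).
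\]
The sum equals $d^\top G+O(\Lambda D/n)$. Using $|\psi(t)|\le C|t|$ for the other two terms, we get
\[
|F_k'-F|\le C\big(|d^\top G|+|u_k^\top\bar u|+|u_k'^\top\bar u|+|g_k|+|g_k'|+\Lambda D/n\big).
\]
Since $\sum_k\{(u_k^\top v)^2+\E'(u_k'^\top v)^2\}\le n\Lambda|v|^2$ for all $v$, it follows that
\[
V\le C\Lambda^3\Big(n|\bar u|^2+\sum_ig_i^2+Q\Big).
\]
Lemma \ref{block}, used with $3m$, gives $\|\Lambda\|_{3m}\le C$ and $n\|\bar u\|_{2m}^2\le C(q+m+\nu)$. By \eqref{ros}, $\|\sum g_i^2\|_m\le C(n\E g_1^2+m)$. H\"older's inequality and \eqref{es} now give
\[
\|F-\E F\|_m\le C\sqrt{m(q+m+Q)}\le C(\sqrt{qm}+m+Q).\qedhere
\]
\end{proof}

To bound $l$ from above we construct feasible weights, so the optimal multiplier never has to be located. The construction corrects a residual repeatedly on fresh blocks of data, as in the golfing scheme of Gross \cite{Gross}. It then averages over all choices of blocks, in the spirit of Hoeffding \cite{Hoef}. The averaging keeps the coefficient of $q$ exact.

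\begin{lemma}\label{weights}
For each integer $K\ge2$ there are $c,C>0$ with the following property. If $D(m+\nu)\le cn^{1-1/K}$, then with probability at least $1-Ce^{-m}$,
\[
\sup_\lambda\Big\{\sum_i\log(1+\lambda^\top u_i)+|\lambda|\Big\}\le\frac q2+C\big(\sqrt{qm}+\Gamma\big),\qquad\Gamma=m+\nu+D^2/n.
\]
\end{lemma}

\begin{proof}
Let $n_0=\lfloor n/(K+1)\rfloor$, and let $\epsilon$ be as in Lemma \ref{block}. For small $c$ we have $n_0\ge Dm$ and $\epsilon^K\le n^{-1/2}$, and $\epsilon$ is below any prescribed constant.

\emph{Step 1: an identity.} Choose disjoint sets $B_0,\ldots,B_K$ of size $n_0$ uniformly at random, independently of the data. Let $\E_*$ denote the average over this choice. For $1\le k\le K$ define
\[
v_0=\bar u_{B_0},\qquad v_k=(I-S_{B_k})v_{k-1},\qquad b_i^{(k)}=\frac n{n_0}\E_*\big(1\{i\in B_k\}u_i^\top v_{k-1}\big).
\]
Then $n^{-1}\sum_ib_i^{(k)}u_i=\E_*(v_{k-1}-v_k)$ and $\E_*v_0=\bar u$. Summing over $k$ gives
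\begin{equation}\label{tele}
\sum_i\Big(1-\sum_{k=1}^Kb_i^{(k)}\Big)u_i=n\E_*v_K .
\end{equation}
Moreover, $b_i^{(1)}=(n-1)^{-1}\sum_{j\ne i}u_i^\top u_j$. With $a_i=u_i^\top\bar u$, this gives $|b_i^{(1)}-a_i|\le2D/n$.

\emph{Step 2: moment bounds.} Fix the blocks. The observations in $B_k$ are independent of $v_{k-1}$. Applying Lemma \ref{block} conditionally, we obtain
\[
\|N_m(v_k)\|_m\le\epsilon^{k+1},\qquad\|v_k\|_m\le\epsilon\|v_{k-1}\|_m,
\]
and
\[
n\|v_1\|_m^2\le C\{D(q+m+\nu)/n+m\}\le C\Gamma .
\]
For $i\in B_k$ we have $\|u_i^\top v_{k-1}\|_m=\|N_m(v_{k-1})\|_m$. Also
\[
\sum_{i\in B_k}(u_i^\top v_{k-1})^2\le n_0\|S_{B_k}\|\,|v_{k-1}|^2,
\]
where $S_{B_k}$ and $v_{k-1}$ are independent. Now average over the blocks, using Minkowski's inequality. With $b^{(k)}=(b_i^{(k)})_{i\le n}$, the result is
\[
\big\|\max_i|b_i^{(k)}|\big\|_m\le e\epsilon^k\ \ (k\ge1),\qquad
\|b^{(k)}\|_m^2\le C\Gamma\ \ (k\ge2),\qquad
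\|\E_*v_K\|_m\le\frac\epsilon{\sqrt n}.
\]
Hence, with probability at least $1-Ce^{-m}$,
\[
\max_{i,k}|b_i^{(k)}|\le C\epsilon,\qquad\sum_{k\ge2}|b^{(k)}|^2\le C\Gamma,\qquad|\E_*v_K|\le\frac{C\epsilon}{\sqrt n},\qquad\|I-S\|\le\frac12 .
\]
We work on this event.

\emph{Step 3: the weights.} Given $\lambda$, choose a unit vector $\theta$ with $\theta^\top\lambda=|\lambda|$. Set
\[
b_i^*=u_i^\top S^{-1}(\E_*v_K+\theta/n),\qquad w_i=1-\sum_kb_i^{(k)}-b_i^* .
\]
Then $|b^*|^2\le2n|\E_*v_K+\theta/n|^2\le C\epsilon^2$, and \eqref{tele} gives $\sum_iw_iu_i=-\theta$. Write $w_i=1-a_i-b_i$. By Steps 1 and 2, for small $c$,
\[
\max_i|a_i|\le1/5,\qquad\max_i|b_i|\le1/5,\qquad\sum_ib_i^2\le C\Gamma .
\]
Let $\phi(w)=w-1-\log w$. The inequality $\log(1+t)\le wt+\phi(w)$ holds for all $w>0$ and $t>-1$. Therefore
\[
\sum_i\log(1+\lambda^\top u_i)+|\lambda|\le\sum_i\phi(w_i)
=\sum_i\log(1+a_i)+\sum_i\phi\{w_i(1+a_i)\}-\sum_iw_ia_i .
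\]
Here $-\sum w_ia_i=\theta^\top\bar u\le1$, because $|\bar u|^2=n^{-1}\sum a_i$. Next, $w_i(1+a_i)-1=-a_i^2-b_i(1+a_i)$, and $\phi(1+t)\le t^2$ for $|t|\le1/2$. The right side is thus at most
\[
\sum_i\{\log(1+a_i)+2a_i^4\}+C\Gamma,
\]
which does not depend on $\lambda$. To finish, apply Lemma \ref{smooth} with $g_i=0$ and with $\psi(t)=\log(1+t)+2t^4$ on $[-1/2,1/2]$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{key}.}
We first separate the large observations. Let
\[
J=\{i:|u_i|^2>D\},\qquad T=\sum_{i\in J}\log(1+2n|u_i|)\ge|J|.
\]
By \eqref{radius}, $\E e^T\le(1+2/n)^n\le e^2$, so $\PP(T>x)\le e^{2-x}$. Condition on $J$ and $(u_i)_{i\in J}$, and suppose that $T\le x$. The other $n'=n-|J|\ge n/2$ observations are i.i.d.\ with the law of $u$ given $|u|^2\le D$. Write $\E_0$ for expectation under that law.

By \eqref{radius}, $\Omega_0=\E_0uu^\top\succeq I/2$ and $|\E_0u|\le2(|\E u|+n^{-2})$. Under the conditional law, $\tilde u=\Omega_0^{-1/2}u$ therefore satisfies
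\[
\E_0\tilde u\tilde u^\top=I,\qquad|\tilde u|^2\le2D,\qquad n'|\E_0\tilde u|^2\le16\nu+1 .
\]
The preceding lemmas will be used with $(n',2D,x)$ in place of $(n,D,m)$.

(i) Put $\tilde\lambda=\Omega_0^{1/2}\lambda$, so that $\lambda^\top u_i=\tilde\lambda^\top\tilde u_i$ and $|\lambda|\le2|\tilde\lambda|$. For $i\in J$ we use $1+\lambda^\top u_i\le(1+2n|u_i|)(1+|\tilde\lambda|/n)$. This gives
\[
\sum_i\log(1+\lambda^\top u_i)\le T+|\tilde\lambda|+\sum_{i\notin J}\log(1+\tilde\lambda^\top\tilde u_i).
\]
The claim follows from Lemma \ref{weights}.

(ii) Consider the subspace orthogonal to $\E_0\tilde u$ and to all $\tilde u_i$ with $i\in J$. Its dimension $q'$ is at least $q-x-1$. Let $u_i^\circ$ be the projection of $\tilde u_i$ onto it. For $i\notin J$, these vectors are centred and have identity second moment on the subspace. Put
\[
a_i=\frac1{n'}\sum_{k\notin J}u_i^{\circ\top}u_k^\circ .
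\]
There is a vector $\lambda_0$ with $a_i=\lambda_0^\top u_i$ for all $i$, and $a_i=0$ for $i\in J$. For $i\notin J$, separate the term $k=i$ and apply Lemma \ref{block} to the other terms. This gives $\|a_i\|_x\le C\sqrt{Dx/n}$. For small $c$, it follows that $\max_i|a_i|\le1/4$ with probability at least $1-e^{-x}$.

Let $h=c_*/M$, with $c_*\le1/4$ to be chosen, and let $g_i=h\max\{-M,\min(z_i,M)\}$, where $z_i=\theta^\top u_i$. Write $g$ for the same function of $u$. Since $(z-M)_+\le z^2/(4M)$ and $\E z^2\le M\delta$,
\[
\E g\ge3h\delta/4,\qquad\E g^2\le c_*h\delta .
\]
Replacing $\E$ by $\E_0$ changes these moments by at most $2n^{-2}$.

Outside an event of unconditional probability at most $n\PP(z<-M)$, we have $hz_i\ge g_i\ge-1/4$ for all $i$. Taking $\lambda=\lambda_0+h\theta$ in \eqref{dual} then gives
\[
l/2\ge\sum_{i\notin J}\log(1+a_i+g_i)-|J|=\sum_{i\notin J}\psi(a_i+g_i)-|J|,
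\]
where $\psi$ is a fixed smooth, compactly supported function equal to $\log(1+t)$ on $[-1/2,1/2]$. Apply Lemma \ref{smooth} to the pairs $(u_i^\circ,g_i)$, $i\notin J$; its proof also covers $q'=0$. With probability at least $1-e^{-x}$, the last sum is at least
\[
q'/2+n'h\delta(3/4-Cc_*)-C\Err(x).
\]
Choose $c_*$ so that $Cc_*\le1/4$. Since $q'\ge q-x-1$ and $|J|\le x$, the claim follows. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{sure}.}
If $|X_jY_k|>w$, then $|X_j|>w^{\gamma/\gamma_1}$ or $|Y_k|>w^{\gamma/\gamma_2}$. So (C2) gives
\begin{equation}\label{tail}
\PP(|X_j\y|>w\sqrt q)\le2qK_1e^{-K_2w^\gamma}.
\end{equation}
Fix $j\in\A$ and put $z=\mu_j^\top X_j\y/|\mu_j|$. Then $\delta=\E z\ge c_1n^{-\kappa}$ and $\sigma^2=\E z^2\le c_2n^\rho$. Choose $\zeta'>\zeta$ that still satisfies the strict inequalities of the relevant part, and put $x=n^{\zeta'}$. By the union bound, it is enough to show that $l_j$ is below the threshold with probability at most $\exp(-n^\zeta)$.

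(i) As in \cite{CTW}, we evaluate \eqref{dual} at one trial multiplier. Let
\[
M_0=\max\{4\sigma^2/\delta,\ \sqrt q(C\log n)^{1/\gamma}\},\qquad
W=\sum_i(|z_i|/\sqrt q)^\gamma1\{|z_i|>M_0\}.
\]
Then $n\delta/M_0\ge n^{t_+-o(1)}$. For large $C$, \eqref{tail} gives $\E e^{K_2W/2}\le(1+1/n)^n$. So $W\le x$ with probability at least $1-e^{1-K_2x/2}$. On this event, for large $n$,
\[
\max_i|z_i|\le M_1:=\max(M_0,\sqrt q\,x^{1/\gamma}),\qquad
\sum_{|z_i|>M_0}|z_i|\le\sqrt q\,x^{\max(1,1/\gamma)}\le n\delta/8 .
\]
The variables $f_i=(z_i-z_i^2/M_0)1\{|z_i|\le M_0\}$ satisfy $f_i\ge z_i-z_i^2/M_0$. Thus $\E f_i\ge3\delta/4$. Also $|f_i|\le2M_0$ and $\E f_i^2\le4\sigma^2\le M_0\delta$. By Bernstein's inequality, $\sum f_i\ge n\delta/2$ with probability at least $1-\exp(-cn\delta/M_0)$.

Take $h=1/(2M_1)$, and use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. On the two events,
\[
l_j/2\ge\sum_i\log(1+hz_i)\ge h\sum_if_i-2h\sum_{|z_i|>M_0}|z_i|\ge\frac{n\delta}{8M_1}.
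\]
This exceeds $n^t$ for large $n$, because $t<\min\{t_+,1-\kappa-r/2-\zeta'/\gamma\}$.

(ii) By \eqref{tail} and (C4), the vector $u=\Omega_j^{-1/2}X_j\y$ satisfies \eqref{radius} with $D=Cq(\log n)^{2/\gamma}$. Hence $Dx=o(n)$ and
\begin{equation}\label{errsize}
\Err(x)\le n^{\max\{(r+\zeta')/2,\ \zeta',\ 2r-1\}+o(1)}.
\end{equation}
Apply Lemma \ref{key}(ii) with $M=\max(\sigma^2/\delta,\sqrt q\,x^{1/\gamma})$. We have
\[
n\delta/M\ge cn^{\min\{t_+,\ 1-\kappa-r/2-\zeta'/\gamma\}},
\]
which is of larger order than both $n^t$ and $\Err(x)$. So for large $n$,
\[
\PP(l_j<q+n^t)\le Ce^{-x}+2nqK_1e^{-K_2x}\le\exp(-n^\zeta).
\]
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{size}.}
Fix $j\notin\A$, and take $u$ and $D$ as in the last proof. Let $x=n^{\zeta'}$ with $\zeta<\zeta'<\min\{t,2t-r,1-r\}$. By (C4) and (C5), $\nu=n\mu_j^\top\Omega_j^{-1}\mu_j\le Cn^{1-2\eta}$. Since $r+\zeta'<1$ and $r<2\eta$, there is a fixed $K$ with $D(x+\nu)=o(n^{1-1/K})$. By \eqref{errsize}, $\nu+\Err(x)=o(n^t)$. Lemma \ref{key}(i) gives $\PP(l_j\ge q+n^t)\le Ce^{-x}$, and we sum over $j$. \qed

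\bigskip
\noindent\textbf{Proof of Theorem \ref{main}(i) and Remark \ref{direction}.}
Apply Theorem \ref{sure}(ii) with a small $\zeta>0$, and Theorem \ref{size} with $\zeta$ slightly larger than $\xi$.

Under the assumption of the remark, $\PP(|z|>w)\le2K_1e^{-K_2w^\gamma}$ and $\sigma^2\le C$. In the proof of Theorem \ref{sure}(ii) we may then take $M=\max(\sigma^2/\delta,x^{1/\gamma})$. This gives $n\delta/M\ge cn^{1-2\kappa-\zeta'/\gamma}$, and $\zeta'$ can be arbitrarily small. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}(ii).}

\emph{Step 1: the model.} Let $q$ be a power of two in $[n^r,2n^r)$, and let $p=\lfloor\exp(n^\xi)\rfloor$. Take the following independent variables:
\begin{itemize}
\item fair signs $R_0,R_1,R_2,R_3$;
\item a label $L$, equal to $1$ or $2$ with probability $1/3$ each, and otherwise uniform on $\{3,\ldots,q\}$;
\item $Z$, equal to $\pm\sqrt q$ with probability $n^\rho/(4q)$ each, and to $n^{-\kappa}$ otherwise;
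\item $T$, which is uniform on $\{0,\sqrt2\}$ if $r>2\eta$, and is a sign with mean $n^{-\eta}$ if $r\le2\eta$;
\item $X_5,\ldots,X_p$, each equal to $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$.
\end{itemize}
Put $X_1=R_1$, $X_2=R_2$ and $X_3=(R_2+R_3)/\sqrt2$. Put $X_4=R_3T$ if $r>2\eta$, and $X_4=R_2T$ otherwise. With $e_k$ the coordinate vectors, define
\[
\tilde\y=\begin{cases}R_1Ze_1,&L=1,\\ R_2e_2,&L=2,\\ \sqrt q\,R_3e_3,&L=3,\\ \sqrt q\,R_0e_L,&L\ge4.\end{cases}
\]
Let $\y=q^{-1/2}H\tilde\y$, where $H$ is a Hadamard matrix. Then $|Y_k|\le1$, so (C2) holds. Since $q^{-1/2}H$ is orthogonal, all other calculations may be done with $\tilde\y$. We have
\[
\E(\tilde\y\mid\X)=\frac{\E Z}3X_1e_1+\frac13X_2e_2+\frac{\sqrt q}{3(q-2)}(\sqrt2X_3-X_2)e_3 .
\]
The model is thus linear, with $\A=\{1,2,3\}$.

Condition (C1) holds because $|\mu_1|\ge n^{-\kappa}/6$ and $|\mu_2|,|\mu_3|\ge1/6$. Each $\Omega_j$ has eigenvalues $\E Z^2/3\asymp n^\rho$, $1/3$ and $q/\{3(q-2)\}$, which gives (C3) and (C4). For (C5), note that $\mu_j=0$ when $j\ge5$. Also $|\mu_4|=O(q^{-1/2})$ if $r>2\eta$, and $|\mu_4|=n^{-\eta}/3$ otherwise.

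\emph{Step 2: decomposition into cells.} Call $\{i:L_i=k\}$ the $k$th cell, and let $n_k$ be its size. Each $X_{ij}\tilde\y_i$ lies on a coordinate axis. So \eqref{dual} separates as $l_j=\sum_kl_{jk}$, where $l_{jk}\ge0$ is the univariate ratio in cell $k$. We condition on the labels. By Chernoff's bound, we may assume that $n_1,n_2\asymp n$ and that $n_k\asymp n/q$ uniformly for $k\ge3$.

For $N$ signs with average $d$, put
\[
G=N\{(1+d)\log(1+d)+(1-d)\log(1-d)\}=N\sum_{k\ge1}\frac{d^{2k}}{k(2k-1)},
\]
with $G=0$ if $N=0$. Their EL ratio equals $G$, except that it is infinite when $N\ge1$ and all signs agree. Zero observations do not affect it. We have $Nd^2\le G\le2Nd^2$. For fair signs, each moment of $G$ is therefore bounded in $N$. As $N\to\infty$, $G$ converges in law to $\chi^2_1$, so its variance tends to $2$. The series also gives
\[
\E G=1+\frac1{2N}+O(N^{-2}).
\]

For $k\ge2$, let $G_{jk}$ be this statistic for predictor $j$ in cell $k$. For $j=1$ it is based on $n_k$ fair signs. For $j\ge5$ the number of fair signs is binomial with parameters $(n_k,1/2)$, so $\E G_{jk}=1+\{1+o(1)\}/n_k$. With $A=\sum_{k\ge3}\E G_{1k}=O(q)$, it follows that
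\begin{equation}\label{bias}
\sum_{k\ge3}\E G_{jk}\ge A+cq^2/n\qquad(j\ge5).
\end{equation}
The variables $G_{jk}$ with $j\ge5$ and $k\ge2$ are independent.

\emph{Step 3: the weak active predictor.} Let $N_\pm$ count the values $Z_i=\pm\sqrt q$ in cell 1. With probability tending to one, both counts are positive and $N=N_++N_-\asymp n^{1+\rho}/q$. The multiplier in this cell is then $v/\sqrt q$ with $|v|<1$. Since $\log(1+v)\le v-v^2/4$ on this interval,
\begin{align*}
\frac{l_{11}}2&\le\sup_{|v|<1}\Big\{v(N_+-N_-)+\frac{|v|n^{1-\kappa}}{\sqrt q}-\frac{Nv^2}4\Big\}\\
&\le\frac{2(N_+-N_-)^2}N+\min\Big\{\frac{n^{1-\kappa}}{\sqrt q},\frac{2n^{2-2\kappa}}{qN}\Big\}=O_p(1+n^{t_+}).
\end{align*}
With probability tending to one, $l_{1k}=G_{1k}$ for all $k\ge2$. Chebyshev's inequality then gives
\begin{equation}\label{lone}
l_1=A+O_p(\sqrt q+n^{t_+}).
\end{equation}
It remains to find $j\ge4$ with $l_j>l_1$.

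\emph{Step 4: infinite ratios.} Suppose that $r>2\eta$. In cell 3, the observations for $X_4$ are $\sqrt q\,T_i\ge0$. With probability tending to one they are not all zero, and then $l_4=\infty$.

Suppose that $r>1-\xi$. For each $j\ge5$, independently, all observations in cell 4 are positive with probability $4^{-n_4}$. Since $n_4=O(n^{1-r})$, we have $p4^{-n_4}\to\infty$. So some $l_j$ is infinite with probability tending to one.

\emph{Step 5: the case $r\le2\eta$ and $t_->t_+$.} Since also $t_->r/2$, \eqref{lone} gives $l_1=A+o_p(n^{t_-})$.

We use an elementary lower bound. Let $V_1,\ldots,V_N$ be independent and centred, with variances bounded below and fourth moments bounded above. Then for integers $1\le x\le N$,
\begin{equation}\label{anti}
\PP\Big(\sum_kV_k\ge c\sqrt{Nx}\Big)\ge e^{-Cx}.
\end{equation}
To see this, split the variables into $x$ groups of size at least $\lfloor N/x\rfloor$. A group sum $U$ satisfies $\E U^4\le C(\E U^2)^2$, so $\E U_+=\E|U|/2\ge c(\E U^2)^{1/2}$ by H\"older's inequality. The Paley--Zygmund inequality gives $\PP(U\ge c\sqrt{N/x})\ge c$, and independence gives \eqref{anti}. Below we take $x=\lfloor c'n^\xi\rfloor$, with $c'$ so small that $e^{-Cx}\ge p^{-1/2}$.

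There are four cases. Each conclusion holds with probability tending to one.
\begin{itemize}
\item If $t_-=2r-1$, then \eqref{bias} and Chebyshev's inequality give $l_5\ge A+cn^{t_-}$.
\item If $t_-=1-2\eta$, then $l_{42}\ge n_2^{-1}(\sum_{L_i=2}T_i)^2\ge cn^{t_-}$. In each cell $k\ge3$, $X_4$ produces $n_k$ fair signs, so $\sum_{k\ge3}G_{4k}=A+O_p(\sqrt q)$. Hence $l_4\ge A+cn^{t_-}$.
\item If $t_-=(r+\xi)/2$, then $\xi\le r$. Apply \eqref{anti} to $G_{jk}-\E G_{jk}$, $k\ge3$, and use \eqref{bias}. For each $j\ge5$, independently, $\sum_{k\ge3}G_{jk}\ge A+cn^{t_-}$ with probability at least $p^{-1/2}$. Hence some $l_j$ is at least $A+cn^{t_-}$.
\item If $t_-=\xi>r$, apply \eqref{anti} to the $n_2$ variables $X_{ij}R_{2i}$ of cell 2. Using $G\ge Nd^2$, we get $G_{j2}\ge cn^\xi$ with probability at least $p^{-1/2}$, independently for $j\ge5$. Since $A=o(n^\xi)$, some $l_j$ is again at least $A+cn^{t_-}$.
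\end{itemize}
In every case $\max_{j\ge4}l_j>l_1$ with probability tending to one. \qed

\end{document}
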